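# On the Redundancy of Time Conditioning in Dynamic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benamou–Brenier formula expresses the squared Wasserstein distance as the least kinetic energy of a time-dependent velocity field. We ask whether the time input is needed, and prove that in dimension $d\ge3$ it is not. For smooth positive densities with Gaussian-type tails of different widths, consider the locally Lipschitz, time-independent fields that carry one density *exactly* to the other at time one. Their infimal kinetic energy equals $W_2^2$. This covers Gaussian noise paired with any bounded data distribution smoothed at a different noise level. The dimension threshold is sharp: for $d=1$ and $d=2$, the equality fails already for Gaussians. The proof makes elapsed time readable from a deformed norm of the state, with no added coordinate.

## 1 Introduction

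Flow-based generative models move noise to data along a velocity field $v(x,t)$. Fields of low kinetic energy are desirable because their trajectories are short and nearly straight, and this energy is used as a training penalty [1]. By the Benamou–Brenier formula [2], its minimum is the squared Wasserstein distance.

Several recent models remove $t$ from the network [3–5]. Chávez [6] gives a reason why this can be harmless for noise prediction. When data and noise have different energies, the norm of a high-dimensional corrupted sample reveals its timestep.

Optimal transport appears to resist this argument. Its straight paths generally visit the same point at different times with different velocities, which a time-independent field cannot do. The obvious substitutes can be far from optimal. For example, $v(x)=(\log a)x$ carries $\mathcal N(0,I)$ to $\mathcal N(0,a^2I)$, but for large $a$ it spends about $\frac12\log a$ times the optimal energy.

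De Nitti and Fernández-Real [7] realize optimal transport by autonomous fields on the line, and for the distance cost in higher dimension. To our knowledge, whether autonomous fields can reach the quadratic Benamou–Brenier value has remained open. We answer this question by turning the idea of [6] into a construction: we reroute the transport until the state reveals the time.

## 2 Background

Let $\mu,\nu$ be probability densities on $\mathbb R^d$ with finite second moments. The same letters denote the measures. A field $v:\mathbb R^d\to\mathbb R^d$ is *admissible* if it is locally Lipschitz, its flow $\varphi_t$ exists for all times, and $(\varphi_1)_\#\mu=\nu$. Its kinetic energy is

$$\mathcal A(v)=\int\!\!\int_0^1|v(\varphi_t(x))|^2\,dt\,\mu(dx).$$

Let $\mathcal A_{TA}(\mu,\nu)$ be the infimum over admissible fields. With time-dependent fields the infimum is $W_2^2(\mu,\nu)$. The optimal paths are $x+t(S(x)-x)$, where the Brenier map $S$ induces the unique optimal coupling [2, 8].

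We use the following tail condition.

**Condition (T).** The densities $\mu,\nu$ are positive Schwartz functions, and there are $c,C>0$ such that, for all large $|x|$,

$$|\nabla\log\mu|+|\nabla\log\nu|\le C|x|,\qquad x\cdot\nabla\log\nu\le-c|x|^2,\qquad x\cdot\nabla\log\frac\mu\nu\le-c|x|^2 .$$

## 3 The Redundancy of Time in the Kinetic Energy

The argument has three parts. We first equip a family of outgoing curves with a clock and compute the resulting energy. We then design curves for which this energy is nearly optimal. Together these give the time-agnostic Benamou–Brenier formula. All proofs are in Appendix A.

### 3.1 Reading Time from a Deformed Norm

Under (T), $\nu>\mu$ near infinity, so $\mu>\nu$ somewhere. The condition is translation invariant, so we assume $\mu(0)>\nu(0)$. The equation $\operatorname{div}j=\mu-\nu$ has the radial solutions

$$j_0(x)=x\int_0^1t^{d-1}(\mu-\nu)(tx)\,dt,\qquad j_\infty(x)=x\int_1^\infty t^{d-1}(\nu-\mu)(tx)\,dt\quad(x\neq0).$$

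Call a smooth solution $j$ an *outward flux* if:

- it equals $j_0$ near $0$ and $j_\infty$ near infinity;
- it vanishes only at $0$;
- every nonconstant integral curve, or *leaf*, runs from $0$ to infinity.

An outward flux gives coordinates $(y,\ell)$ on $\mathbb R^d\setminus\{0\}$. Here $y\in\mathbb S^{d-1}$ labels the leaf and $\ell$ is arc length from the origin. Write $\mu=m\,d\ell\,dy$ and $\nu=n\,d\ell\,dy$. By the divergence equation, the flux density along a leaf is

$$F(\ell)=\int_0^\ell(m-n)>0,\qquad F(\infty)=0.$$

We suppress the dependence on $y$. The monotone transport $T$ along the leaf is determined by

$$\int_\ell^{T\ell}n=F(\ell).\tag{1}$$

It is a diffeomorphism with $T\ell>\ell$ and $T_\#\mu=\nu$. For a function $\alpha\ge0$ on a leaf, define

$$\|\alpha\|_y=\int_I\Big(\sum_{k\in\mathbb Z}\big[\alpha(T^k\ell)\,(T^k)'(\ell)\big]^2\Big)^{1/2}d\ell,\qquad \mathcal E(j)=\int\|\sqrt F\|_y^2\,dy.$$

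The value is the same for every *fundamental interval* $I=[\ell_0,T\ell_0)$. Also, $\mathcal E(j)$ does not depend on how the leaves are labelled.

**Theorem 1.** *Let $d\ge2$ and assume (T). For every outward flux $j$ and every $\varepsilon>0$, there is an admissible field $v$, smooth away from $0$, with*

$$\mathcal A(v)\le(1+\varepsilon)\,\mathcal E(j).$$

*Moreover, there is a smooth function $\tau$ on $\mathbb R^d\setminus\{0\}$, whose level sets are embedded spheres, such that $\tau(\varphi_t(x))=\tau(x)+t$.*

Thus $e^\tau$ takes the role that the Euclidean norm has in [6].

### 3.2 Synchronizing the Clock

A leaf carries many groups of particles, and they all share one clock. The next result shows that a single clock can suit all of them.

**Theorem 2.** *Let $d\ge3$ and assume (T). Then $\inf_j\mathcal E(j)\le W_2^2(\mu,\nu)$, where $j$ ranges over outward fluxes.*

Informally, a typical leaf alternates between small cells, which hold almost all its mass, and thin straight lanes. We choose the lane widths so that $T$ maps each lane onto the next, almost proportionally. A particle's relative position in its lane then tells the time.

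The main difficulty is the leftover space. It must also be transported exactly, and its small mass does not by itself imply small energy. We make its mass vanish while keeping the lengths of its leaves bounded.

### 3.3 Equivalence of Time-Dependent and Time-Agnostic Transport

**Theorem 3.** *Let $d\ge3$, and suppose that $(\mu,\nu)$ or $(\nu,\mu)$ satisfies (T). Then*

$$\boxed{\mathcal A_{TA}(\mu,\nu)=W_2^2(\mu,\nu).}$$

*The infimum may be restricted to fields that are smooth away from one point. Every minimizing sequence $v_i$, with flows $\varphi^i_t$, satisfies*

$$\int\!\!\int_0^1\big|v_i(\varphi^i_t(x))-(S(x)-x)\big|^2dt\,\mu(dx)\longrightarrow0.\tag{2}$$

Each field in the sequence produces exactly the law $\nu$. Only the trajectories and their velocities are approximate.

## 4 Conditions on the Distributions and Low-Dimensional Implications

### 4.1 Smoothed data distributions

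Let $P_0,P_1$ be arbitrary compactly supported probability measures, and put

$$\mu=P_0*\mathcal N(0,a^2I),\qquad\nu=P_1*\mathcal N(0,b^2I).$$

Both are positive Schwartz densities. Their scores are $-x/a^2+O(1)$ and $-x/b^2+O(1)$, so (T) holds when $0<a<b$. Theorem 3 therefore applies whenever the two noise levels differ. In particular, it covers generation from standard Gaussian noise to bounded data with any early-stopping noise level $0<\sigma<1$. The requirement $a\ne b$ parallels the requirement in [6] that data and noise have different energies.

### 4.2 Dimensions one and two

**Theorem 4.** *One has $\mathcal A_{TA}(\mu,\nu)>W_2^2(\mu,\nu)$ in each of the following cases.*

1. *$d=2$, $\mu$ is positive, $S$ is continuous, and two segments $[x_1,S(x_1)]$ and $[x_2,S(x_2)]$ cross transversally at a point interior to both. This includes $\mu=\mathcal N(0,I)$ and $\nu=\mathcal N(0,\operatorname{diag}(a^2,b^2))$ with $1<a<b$.*
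2. *$d=1$, $\mu=\mathcal N(0,1)$ and $\nu=\mathcal N(0,a^2)$ with $a>1$.*

These Gaussian pairs satisfy (T) and have admissible linear fields. Hence the formula of Theorem 3 holds for all pairs satisfying (T) if and only if $d\ge3$.

## 5 Related Work

The closest work is that of De Nitti and Fernández-Real [7]. They embed the one-dimensional monotone map in a flow by solving the functional equation $v\circ T=T'v$. In higher dimension they apply this along Sudakov's transport rays, without uniqueness of the flow. Theorem 1 uses the same equation on curved leaves and optimizes its solution. Our main additions are the choice of leaves, the sharp energy and the dimension threshold.

Beckmann Transport Models [5] also start from $\operatorname{div}j=\mu-\nu$. They reach singular targets at trajectory-dependent times. That work associates autonomous flows with Beckmann's problem, and time-dependent flows with the Benamou–Brenier problem. Theorem 3 shows that autonomous flows reach the latter value too.

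Álvarez-López, Hadj Slimane and Zuazua [9] interpolate finitely many points with autonomous fields. Blind denoising [3, 4, 6] and time-blind flow matching [10] keep the interpolation fixed and infer time from high-dimensional concentration. We change the interpolation, so no limit in $d$ is needed.

The construction draws on three classical ideas. Its chains of cells are a finite form of a Rokhlin tower. Pushing curves into cell walls follows Federer and Fleming [11]. The role of the third dimension recalls Shnirelman's approximation of generalized incompressible flows by time-dependent ones [12].

## 6 Discussion

The infimum in Theorem 3 need not be attained. For $S(x)=ax$ with $a>1$, a minimizer would satisfy $v((1+t(a-1))x)=(a-1)x$ for all $x$ and all $t\in[0,1]$, which is impossible. Our near-minimizers replace dependence on time by fine spatial structure. The theorem concerns what a time-agnostic field can express, and does not say that such a field is easy to learn.

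## 7 Conclusion

Under (T), removing the time input leaves the optimal kinetic energy unchanged in dimension at least three. This holds with exact endpoint laws and a classically well-posed flow. In lower dimensions, removing it can have a strictly positive cost.

## Limitations and Open Problems

The results are theoretical and give no bound on network size. We leave open:

- removing (T), for example when the two noise levels are equal;
- obtaining smoothness at the remaining point;
- quantifying the trade-off between excess energy and spatial regularity;
- computing $\mathcal A_{TA}$ in the plane.

## Appendix A. Proofs

We use three classical results.

- **Linearization [13].** A smooth map fixing $0$, with derivative $\lambda I$ there and $\lambda>1$, is smoothly conjugate near $0$ to $x\mapsto\lambda x$.
- **Necklace splitting [14].** Given two finite nonatomic measures on an interval and an integer $L$, the interval splits into $L$ finite unions of intervals, each carrying a fraction $1/L$ of both measures.
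- **Disc theorem [15].** Let $U\subset\mathbb R^d$ be open and connected, with $d\ge2$. Two smooth orientation-preserving embeddings into $U$ of a finite disjoint union of closed $d$-balls differ by a compactly supported diffeomorphism of $U$.

Below, $C_d$ denotes constants that depend only on $d$.

### A.1 Proof of Theorem 1

Put

$$G(\ell)^2=\sum_{k\in\mathbb Z}F(T^k\ell)\,(T^k)'(\ell)^2,$$

so that $\|\sqrt F\|_y=\int_IG$ and $G(T\ell)T'(\ell)=G(\ell)$.

**The series converges locally uniformly.** Near the origin, $T(x)=\lambda(x)x$, where

$$\int_0^{\lambda(x)}t^{d-1}\nu(tx)\,dt=\int_0^1t^{d-1}\mu(tx)\,dt.$$

By the implicit function theorem $\lambda$ is smooth, and $\lambda(0)>1$. So the terms decay geometrically as $k\to-\infty$.

Near infinity the leaves are rays. On the ray in direction $\omega$, put $\bar\mu(r)=\int_r^\infty s^{d-1}\mu(s\omega)\,ds$, and define $\bar\nu$ likewise. Then $\bar\nu(Tr)=\bar\mu(r)$. By (T), uniformly in $\omega$ for large $r$,

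$$-(\log\bar\mu)'\asymp r,\qquad-(\log\bar\nu)'\asymp r,\qquad\bar\mu(r)\le e^{-cr^2/4}\,\bar\nu(r).$$

The first two bounds give $T'(r)\lesssim r/Tr\le1$. The last two give

$$cr^2/4\le\log\frac{\bar\nu(r)}{\bar\nu(Tr)}\lesssim(Tr)^2-r^2,$$

so $Tr\ge(1+c')r$ for some $c'>0$. Thus $(T^k)'$ grows at most exponentially in $k$, while $F(T^kr)\lesssim\bar\nu(T^kr)$ decays doubly exponentially. Compact subsets of $\mathbb R^d\setminus\{0\}$ reach both ends in boundedly many steps, so the claim follows.

**The clock.** Define $G_\xi$ by replacing $F$ with $\xi F$, where $0\le\xi\le1$ is smooth and compactly supported in $\mathbb R^d\setminus\{0\}$. The sum is now locally finite. If $\xi=1$ on a large enough set, then $G/(1+\varepsilon)\le G_\xi\le G$ on a compact fundamental domain. Both functions obey the same transformation rule, so this holds everywhere. Set

$$a=\frac{G_\xi}{\int_IG_\xi},\qquad v=\frac1a\,\partial_\ell,\qquad\tau=\int_1^\ell a.$$

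Every interval $[\ell,T\ell]$ is traversed in time one. Hence the flow is complete, $\varphi_1=T$, and $\tau\circ\varphi_t=\tau+t$.

The field $v$ is invariant under $T$. In linearizing coordinates near $0$, this reads $v(\lambda(0)x)=\lambda(0)v(x)$. So $Dv$ is bounded on a punctured neighborhood of $0$, and $v(x)\to0$. Setting $v(0)=0$ makes $v$ admissible.

**The energy.** A particle starting at $\ell$ spends energy $\int_\ell^{T\ell}1/a$. Since $\int_{T^{-1}\ell}^\ell m=F(\ell)$, Fubini's theorem shows that the energy on a leaf is

$$\int_0^\infty\frac Fa=\int_I\frac{G^2}a\le(1+\varepsilon)\Big(\int_IG\Big)^2.$$

Integrating over $y$ finishes the proof. ∎

### A.2 Three lemmas

Let $\Delta=\{x:x_i\ge0,\ \sum_ix_i\le1\}$, with barycenter $o$.

**Lemma 1.** *Let $g_0,g_1$ be smooth and positive on $\Delta$, with equal integrals and $|\nabla\log g_i|\le K$. Some homeomorphism of $\Delta$ fixes $0$, pushes $g_0$ to $g_1$, and is an orientation-preserving diffeomorphism of the interior. It is bi-Lipschitz, with constants depending only on $K$ and $d$.*

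*Proof.* Use coordinates $z_i=x_i/p_i$, where $p_i=1-\sum_{l<i}x_l=\prod_{l<i}(1-z_l)$. Since $p_i\,dz_i=dx_i+z_i\sum_{l<i}dx_l$, we have $|dx|\asymp\sum_ip_i|dz_i|$.

Under either normalized density, the conditional density of $z_i$ given $z_{<i}$ is $(1-z_i)^{d-i}$ times a function whose logarithm is bounded in $C^1$. Take the Knothe–Rosenblatt map $z\mapsto z'$, which successively equates the conditional upper tail probabilities.

These probabilities are comparable to $(1-z_i)^{d-i+1}$, so $1-z_i'\asymp1-z_i$. Differentiating the defining equations shows, by induction on $i$, that $\partial z_i'/\partial z_l$ is bounded for $l\le i$. It vanishes for $l>i$. As $p_i'\asymp p_i\le p_l$ for $l\le i$, we get $|dx'|\lesssim|dx|$. The same argument applies to the inverse. ∎

**Lemma 2.** *For compact $K\subset\operatorname{int}\Delta$ and $0<\delta<1/4$, there is a diffeomorphism $\Phi$, compactly supported in $\operatorname{int}\Delta$, such that:*

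1. *$\Phi^{-1}(x)=o+\delta(x-o)$ on $K$;*
2. *$|D\Phi(x)|\le C_d/|x-o|$ when $|x-o|\ge C_d\delta$;*
3. *every straight segment in $\Delta$ has an image of length at most $C_d$.*

*Proof.* Move $o$ to the origin. Let $N$ be the gauge of a smooth convex body in $\operatorname{int}\Delta$ that contains $K$ and a fixed ball about the origin. Choose $\gamma>0$ with $\{N\le1+\gamma\}\subset\operatorname{int}\Delta$.

Take a smooth $f$ with $f'>0$, $f(t)=t/\delta$ on $[0,\delta]$, $f(t)=t$ for $t\ge1+\gamma$, and $f'\le2$ for $t\ge2\delta$. Put $\Phi(x)=f(N(x))\,x/N(x)$. Properties 1 and 2 follow directly.

Along a segment $N$ is convex, so $f\circ N$ has bounded variation. If the segment's line misses the origin, $x/N(x)$ traverses an arc of a bounded planar convex curve. Otherwise the line is mapped monotonically into itself. This proves property 3. ∎

**Lemma 3.** *Let $p$ be even and $\Sigma=\{|x|_p=s_0\}$. Take two smooth, radial, outward-pointing solutions of $\operatorname{div}j=\mu-\nu$ near $\Sigma$, with equal total flux through $\Sigma$. In any thin enough layer adjacent to $\Sigma$, a smooth solution interpolates from the first to the second. Its integral curves cross the layer with length at most $C_ds_0$.*

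*Proof.* Use coordinates $s=|x|_p$ and $\omega=x/|x|$. Let $F^0,F^1$ be the two radial flux densities, and put $f_i=F^i(s_0,\cdot)$. The divergence equation gives $F^1-F^0=f_1-f_0$.

Take a random skew matrix $\Xi$ with $\|\Xi\|\le\pi$ such that $e^\Xi$ is Haar distributed on $SO(d)$. The densities $\mathbb E[(e^{t\Xi})_\#f_0]$ are smooth and positive, end at a constant, and solve a continuity equation with speed at most $\pi$. Do the same for $f_1$ and concatenate. This gives a smooth positive path $f_t$ from $f_0$ to $f_1$, with velocity $u_t$ satisfying $\int\sup|u_t|\,dt\le2\pi$.

Let $t(s)$ be a smooth increasing step across the layer. Take the radial component $F^0+f_{t(s)}-f_0$ and the angular component $t'(s)f_{t(s)}u_{t(s)}$. The divergence is unchanged. In a thin layer the radial component is at least $f_{t(s)}/2$, so each curve travels an angle of at most $4\pi$. ∎

### A.3 Proof of Theorem 2

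For a set $\Gamma$, put $\operatorname{cost}(\Gamma)=\big(\int\|\sqrt F\,1_\Gamma\|_y^2\,dy\big)^{1/2}$. This is subadditive in $\Gamma$, and the whole space has cost $\sqrt{\mathcal E(j)}$. We also have $\|\alpha\|_y\le\int\alpha\,d\ell$. So if $\Gamma$ meets each leaf in length at most $\lambda$, then

$$\operatorname{cost}(\Gamma)^2\le\lambda^2\int\sup_{\Gamma\cap\text{leaf}}F\;dy.\tag{3}$$

Fix $\varepsilon\in(0,1)$ and write $W=W_2(\mu,\nu)$. The parameters are chosen in the order $R,L,h,\delta,\theta$.

**Step 1: Truncation.** Let $B=[-R,R]^d$, with $\nu>\mu$ on $\{|x|\ge R\}$, and put $\eta=(\mu-\nu)(B)>0$. As $R\to\infty$, $R^2\eta\to0$. Choose $P=[-\rho,\rho]^d\subset\{\mu>\nu\}$ with $(\mu-\nu)(P)=\eta$; then $\rho\to0$. The open shell $\Omega=\operatorname{int}B\setminus P$ has $\mu(\Omega)=\nu(\Omega)$, and $\mu-\nu$ takes both signs there.

For every large integer $L$, the intermediate value theorem gives small closed axis-parallel cubes $A_+\subset\Omega\cap\{\mu>\nu\}$ and $A_-\subset\Omega\cap\{\nu>\mu\}$ with

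$$(\mu-\nu)(A_+)=(\nu-\mu)(A_-)=\frac{\mu(M)}L,\qquad M=\Omega\setminus(A_+\cup A_-).$$

Then $\mu(M)=\nu(M)$. Let $\Pi$ be an optimal coupling of $\mu|_M$ and $\nu|_M$. After normalization, these restrictions approach $\mu$ and $\nu$ in $W_2$. We can therefore fix $R$, and then $L$, so that

$$\rho\le\varepsilon,\qquad R^2\eta\le\varepsilon^2,\qquad R^2/L\le\varepsilon^2,\qquad\int|x-x'|^2\,d\Pi\le(W+\varepsilon)^2,$$

$$\int_{\mathbb S^{d-1}}\Big(\int_R^\infty\sqrt{\bar\nu(r)}\,dr\Big)^2d\omega\le\varepsilon^2.\tag{4}$$

**Step 2: Chains of cells.** Partition $\bar\Omega$ by a rectangular grid compatible with $P$ and $A_\pm$, with boxes of diameter at most $h\le\varepsilon$. For small $h$, every box has a vertex in $\Omega$. Choose one and call it the box's *hub*.

Join each pair of hubs by a polygonal *route* in $\Omega$, of length at most their distance plus $C_d\rho$. Also fix a radial segment from $\partial P$ to $\partial B$, called the *bypass*.

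For each box and each of these finitely many segments, cut the box by a hyperplane containing the segment and the box's hub. Such a hyperplane exists because $d\ge3$. Triangulate each piece by coning from the hub. We obtain simplices that each have their hub as a vertex, and whose interiors avoid the routes and the bypass.

Parametrize each simplex by $\lambda_2/(\lambda_1+\lambda_2)\in[0,1]$, where $\lambda_1,\lambda_2$ are the barycentric coordinates of two other vertices. A parameter interval corresponds to a smaller simplex with the same hub.

Apply necklace splitting to the parameter of each simplex $V$ in $M$. This partitions $M$ into sets $E_1,\dots,E_L$, each carrying $1/L$ of both $\mu(V)$ and $\nu(V)$ for every $V$. Choose piecewise increasing bijections of parameter sets, with finitely many pieces, that transport

$$(A_+,\mu-\nu)\to(E_1,\nu),\qquad(E_k,\mu)\to(E_{k+1},\nu),\qquad(E_L,\mu)\to(A_-,\nu-\mu).$$

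We require the middle maps to send mass $\Pi(V\times V')/L$ from $V$ to $V'$.

Cut the parameters at all breakpoints and at their images and preimages under the compositions of these maps. This tiles $\bar\Omega$ by finitely many simplices, called *cells*. Their boundaries form the *walls*. The cells fall into chains $Q_0,\dots,Q_{L+1}$ with

$$q_0:=(\mu-\nu)(Q_0)=\nu(Q_1),\qquad q_L:=\mu(Q_L)=(\nu-\mu)(Q_{L+1}),$$

$$q_k:=\mu(Q_k)=\nu(Q_{k+1})\quad(1\le k<L).$$

Let $D_k$ be the distance between the hubs of $Q_k$ and $Q_{k+1}$. Summed over chains, the first and last links have mass at most $2/L$. Step 1 therefore gives

$$\sum_{\text{chains}}\sum_{k=0}^Lq_k\le2,\qquad\Big(\sum_{\text{chains}}\sum_{k=0}^Lq_kD_k^2\Big)^{1/2}\le W+C_d\varepsilon.\tag{5}$$

Apply Lemma 1 successively along each chain, in affine coordinates. We get orientation-preserving bi-Lipschitz charts $\chi_k:\Delta\to Q_k$, smooth in the interior, that send $0$ to the hub. Each $\chi_{k+1}\chi_k^{-1}$ transports the two densities in the definition of $q_k$.

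Moreover $\operatorname{Lip}(\chi_k)\le C_*h$, where $C_*$ depends only on the choices in Step 1. Fix $h$ so that

$$(L+2)\operatorname{Lip}(\chi_k)\le\varepsilon.\tag{6}$$

**Step 3: Leaves of bounded length.** Write points of $\Delta$ as $(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and $o=(o_1,o')$. Let $Y\subset Y'$ be the standard $(d-1)$-simplex shrunk about $o'$ by the factors $1-\delta$ and $1-\delta/2$. Apply Lemma 2 to

$$K=\{(u(1-|y|_1),y):\ u\in[\delta/2,1-\delta/2],\ y\in Y'\}.$$

Conjugating by the chart in every cell gives a diffeomorphism $\Phi_\delta$ of $\mathbb R^d$ that is the identity near the walls. At any fixed distance from the cell centers $\chi_k(o)$, its derivative stays bounded as $\delta\to0$.

We next build one curve for each chain, independently of $\delta$. Fix a small $r>0$. In $Q_k$, follow the image of the triangle $0\to o-re_1\to o+re_1\to0$. Then follow the route to the next hub.

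The routes consist of finitely many segments in facets of cells. Facets have dimension at least two. So we can perturb these segments within their facets until none is parallel to another or to the bypass. Delete short pieces around all endpoints, corners and intersections. Reconnect the remaining arcs, in order, by short smooth arcs in general position.

Since $d\ge3$, this yields disjoint smooth embedded curves in $\Omega$ that avoid the bypass. The added arcs stay away from the centers and have arbitrarily small total length. By Lemma 2 and (6), for all small $\delta$,

$$\operatorname{length}\big(\Phi_\delta(\text{curve from }\chi_k(o)\text{ to }\chi_{k+1}(o))\big)\le D_k+C_d\varepsilon.\tag{7}$$

Thicken each curve to an embedded solid cylinder. Near each center, require its parametrization to agree with $\chi_k(o+\cdot)$, up to a shift along the axis. This is possible by interpolating positively oriented frames along the curve and patching.

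Choose equally many cylinders in $\Omega$ made of radial segments, on disjoint sets of rays that avoid the bypass. Apply the disc theorem in $\Omega$ minus the bypass. It gives a compactly supported diffeomorphism $\Theta$, independent of $\delta$, that carries the radial cylinders onto ours with their parametrizations.

Choose $\ell^p$-spheres $\Sigma_-$ inside $P$ and $\Sigma_+$ outside $B$, with $p$ even, that converge to $\partial P$ and $\partial B$ as $\delta\to0$. Let $\Omega_\delta$ be the region between them. Foliate it by the images of the rays under $\Phi_\delta\circ\Theta$.

*These leaves have length at most a constant $\Lambda$ independent of $\delta$.* Indeed, the $\Theta$-image of a ray meets fixed neighborhoods of the centers in at most $L+2$ arcs, each straight in its chart. Property 3 of Lemma 2 controls these arcs, and property 2 controls the rest.

By property 1, each chain has a bundle of leaves parametrized by $\Psi(u,y)$, for $u\in[-1,2L+4]$ and $y\in Y'$, such that

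$$\Psi(2k+u,y)=\chi_k\big(u(1-|y|_1),y\big),\qquad u\in[\delta/2,1-\delta/2].$$

**Step 4: Thin lanes.** Put $I_k=2k+[\delta,1-\delta]$ for $1\le k\le L$. For $k=0$ and $k=L+1$, use the shorter interval $I_k=2k+[2\delta,1-2\delta]$. The *lane* $H_k$ is the gap between $I_k$ and $I_{k+1}$.

Parametrize $H_k$ by normalized arc length $t\in[0,1]$ along the central leaf $y=o'$. Call this curve $c_k(t)$ and its length $\ell_k$. By (7), $\ell_k\le D_k+C_d\varepsilon$.

Let $Z^t$ be the flow of $-\zeta(y)(y-o')$, where the cutoff $\zeta\ge0$ equals one near $Y$ and is supported in $\operatorname{int}Y'$. Let $Z_\theta^t$ be its conjugate by the homothety of ratio $\theta$ about $o'$. Let $\beta(u)$ be smooth, zero on $\bigcup I_k$, one at distance at least $\theta^d$ from that set, and monotone on each transition interval.

For a function $b\ge0$ that is smooth on each closed lane and zero elsewhere, replace the leaves of the bundle by

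$$u\longmapsto\Psi\Big(u,\ Z_\theta^{\beta(u)b(u)}\circ Z^{\beta(u)\log(1/\theta)}(y)\Big).$$

This is again a smooth foliation of $\Omega_\delta$, radial near $\Sigma_\pm$. Below, $O(\cdot)$ refers to $\theta\to0$ with all earlier choices fixed.

On a transition interval, the second argument of $\Psi$ travels a distance at most $\operatorname{diam}Y'+O(\theta)$. By (6), the intervals $I_k$ and the transitions together have length at most $C_d\varepsilon$ on each leaf. Elsewhere a new leaf is $O(\theta)$-close in $C^1$ to one old leaf. So after enlarging $\Lambda$, the length bound persists for small $\theta$.

Call the leaves with $y\in Y$ *good*, and measure their masses per unit $dy$. On a good leaf, the transitions have mass $O(\theta^d)$. The complement of $\bigcup I_k$ has mass $O(\theta^{d-1})$.

On $H_k$, away from the transitions, the second argument of $\Psi$ is $o'+\theta e^{-b}(y-o')$. The densities of $\mu$ and $\nu$ in the variable $t$ are therefore

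$$\theta^{d-1}a_k(t)\,\mu(c_k(t))+O(\theta^d),\qquad\theta^{d-1}a_k(t)\,\nu(c_k(t))+O(\theta^d).\tag{8}$$

Here $a_k$ is $e^{-(d-1)b}$ times a fixed positive Jacobian. Choose $b$ lane by lane so that

$$a_{k+1}(t)\,\nu(c_{k+1}(t))=a_k(t)\,\mu(c_k(t)),\qquad0\le k<L.\tag{9}$$

Adding a common constant on the lanes makes $b\ge0$. The function $b$ does not depend on $\theta$.

The sets $\Psi(I_k\times Y)$ exhaust the cells as $\delta\to0$. Hence the leaves that are not good have total $\mu$-mass and $\nu$-mass $o(1)$ in $\Omega_\delta$. From now on, $o(1)$ refers to $\delta\to0$, with $\theta$ small enough in terms of $\delta$.

**Step 5: The flux.** A solution of $\operatorname{div}j=\mu-\nu$ tangent to these leaves is determined by its inflow $f$ at $\Sigma_-$. Along a leaf, $F=f+\int(m-n)$. We must choose $f$ so that $F>0$.

In Steps 5 and 6, $\mu$ and $\nu$ applied to an interval denote masses along a good leaf. By the choice of charts, there are positive functions $w_k(y)$ with $\int_Yw_k\le q_k$ such that

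$$\nu(I_k)=w_{k-1},\qquad\mu(I_k)=w_k\qquad(1\le k\le L),$$

$$(\mu-\nu)(I_0)=w_0-\gamma_0,\qquad(\nu-\mu)(I_{L+1})=w_L-\gamma_1.$$

The terms $\gamma_0,\gamma_1$ come from shortening the two end intervals. They are positive and continuous on $Y$, do not depend on $\theta$, and have integrals $o(1)$.

Let $x_k$ be the start of $H_k$. On good leaves, choose $f$ so that

$$F(x_0)=\nu[x_0,x_1].\tag{10}$$

As $\theta\to0$, $F$ converges uniformly. The limit is $\gamma_0$ before $I_0$, $w_k$ on $H_k$, and $\gamma_1$ after $I_{L+1}$. It is monotone on the two end intervals. On each other $I_k$, it equals the $\mu$-mass already passed in $I_k$ plus the $\nu$-mass still ahead in $I_k$. So $F>0$ on good leaves for small $\theta$.

On any leaf, $F>0$ exactly when $f$ exceeds the maximum of $\int(n-m)$ over initial arcs in $\Omega_\delta$. This maximum is continuous in the leaf and is at most the leaf's $\nu$-mass in $\Omega_\delta$. Formula (10) defines a smooth, valid inflow on a neighborhood of $Y$. By a partition of unity, we can extend $f$ smoothly to all leaves, with $F>0$ and total inflow $o(1)$.

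The flux of $j_0$ through $\Sigma_-$ tends to $\eta>0$. Make the total inflow equal to it by adding a nonnegative bump to $f$, supported on radial leaves next to the bypass. By the divergence theorem, the total outflow at $\Sigma_+$ then equals that of $j_\infty$.

Use Lemma 3 to attach $j_0$ just inside $\Sigma_-$ and $j_\infty$ just outside $\Sigma_+$. The result is an outward flux $j$.

**Step 6: Synchronization.** On a good leaf, (8) and (9) give

$$\mu[x_k,x_{k+1}]=\nu[x_{k+1},x_{k+2}]+O(\theta^d),\qquad0\le k\le L-2.$$

Starting from (10), induction yields $F(x_k)=\nu[x_k,x_{k+1}]+O(\theta^d)$ for $k<L$. For $x\in H_k$, equation (1) then gives

$$\nu[x_{k+1},Tx]=\mu[x_k,x]+O(\theta^d).$$

Divide by $\theta^{d-1}$ and use (8) and (9) again. The point of $H_k$ with parameter $t$ is mapped to the point of $H_{k+1}$ with parameter $t'=t+O(\theta)$. This is uniform in $y\in Y$ and in $t$ on compact subsets of $(0,1)$. The derivative $dt'/dt$ is the ratio of the two densities, so it equals $1+O(\theta)$.

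Fix $\kappa\in(0,1/2)$ with $\kappa\sum_k\ell_k\le\varepsilon$ for every chain. Let $J=\{t\in[\kappa,1-\kappa]\}\subset H_0$. Let $\Gamma$ be the union of $J,TJ,\dots,T^LJ$ over all good leaves. Since $J$ lies in one fundamental interval,

$$\|\sqrt F\,1_\Gamma\|_y\longrightarrow(1-2\kappa)\Big(\sum_{k=0}^Lw_k(y)\,\ell_k^2\Big)^{1/2}\qquad(\theta\to0),$$

uniformly in $y$. By (5) and (7), $\operatorname{cost}(\Gamma)\le W+C_d\varepsilon$ for small $\theta$.

**Step 7: The remaining cost.** On any arc, $F$ is at most its initial value plus the $\mu$-mass of the arc. Thus (3) applies to the following regions.

| Region | Length per leaf, at most | $\int\sup F\,dy$, at most |
|---|---|---|
| Inside $\Sigma_-$ | $C_d\rho$ | $1$ |
| Good leaves from $I_0$ through $I_{L+1}$, outside $\Gamma$ | $C_d\varepsilon$ | $1+o(1)$ |
| Other parts of good leaves in $\Omega_\delta$ | $\Lambda$ | $o(1)$ |
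| Leaves carrying the bump, in $\Omega_\delta$ | $C_dR$ | $\eta+o(1)$ |
| All other leaves, in $\Omega_\delta$ | $\Lambda$ | $o(1)$ |
| The layer outside $\Sigma_+$ | $C_dR$ | $\eta+o(1)$ |

The constant $\Lambda$ does not depend on $\delta$. So each row costs at most $C_d\varepsilon$ once $\delta$ is small. Beyond the outer layer, $\|\alpha\|_y\le\int\alpha$ and (4) bound the cost by $\varepsilon$.

Subadditivity gives $\sqrt{\mathcal E(j)}\le W+C_d\varepsilon$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### A.4 Proof of Theorem 3

Replacing $v$ by $-v$ exchanges $\mu$ and $\nu$ and preserves the energy. So we may assume (T). Theorems 1 and 2 give $\mathcal A_{TA}\le W_2^2$, using fields that are smooth away from one point.

For any admissible field, put $X_t=\varphi_t(X_0)$ with $X_0\sim\mu$. Then

$$\mathcal A(v)=\mathbb E\int_0^1|\dot X_t-(X_1-X_0)|^2dt+\mathbb E|X_1-X_0|^2\ge W_2^2.$$

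If $\mathcal A(v_i)\to W_2^2$, the first term tends to zero, and every weak limit of the endpoint couplings is optimal. By uniqueness, these couplings converge to $(\mathrm{id},S)_\#\mu$.

Their first marginal is fixed, so Lusin's theorem gives $\varphi_1^i\to S$ in $\mu$-probability. All these maps have law $\nu$, so uniform integrability gives convergence in $L^2(\mu)$. This proves (2). ∎

The implication from $\mathcal A(v_i)\to W_2^2$ to (2) used neither (T) nor $d\ge3$.

### A.5 Proof of Theorem 4

Suppose that admissible fields satisfy $\mathcal A(v_i)\to W_2^2$, so that (2) holds.

**The plane.** Let $\sigma_1,\sigma_2$ parametrize the two crossing segments. On the boundary of $[0,1]^2$, the map $(s,t)\mapsto\sigma_1(s)-\sigma_2(t)$ has winding number $\pm1$ about zero. Hence there is $r>0$ such that any two continuous paths uniformly within $2r$ of $\sigma_1$ and $\sigma_2$ intersect.

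By continuity of $S$, choose discs $U_k$ about $x_k$ whose optimal paths stay within $r$ of $\sigma_k$. By (2), for large $i$ each $U_k$ contains a set $U_k'$ of positive measure whose $v_i$-trajectories stay within $2r$ of $\sigma_k$.

Fix $x\in U_1'$. Every trajectory from $U_2'$ meets the trajectory of $x$. The field is autonomous and its solutions are unique, so $U_2'$ lies on the orbit of $x$. An orbit is a $C^1$ curve and has area zero, which is a contradiction.

In the Gaussian example, $S=\operatorname{diag}(a,b)$. The optimal path that passes through $(1,1)$ at time $t$ has slope

$$\frac{b-1}{a-1}\cdot\frac{1+t(a-1)}{1+t(b-1)}.$$

This is strictly decreasing in $t$, so any two distinct interior times give a transversal crossing.

**The line.** A one-dimensional flow is increasing, so $\varphi_1^i(x)=ax$. Put $g=(a-1)/4$. All trajectories from $[1,1+g]$ and $[1+2g,1+3g]$ cross the interval $[1+3g,a]$, which has length $g$. By autonomy, they all take the same time $\tau_i\le1$ to cross it.

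By (2), we can choose points $x_i,x_i'$ in the two starting intervals whose velocity errors tend to zero in $L^2[0,1]$. Integrating over the crossing gives

$$g=\tau_i(a-1)x_i+o(1)=\tau_i(a-1)x_i'+o(1).$$

Since $x_i'-x_i\ge g$, it follows that $\tau_i\to0$. Then $g=0$, a contradiction. ∎
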